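# The Power of One Rule and One Co-Fact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-facts select a fixed point of a logic program between the least and the greatest one, and come with a resolution procedure which is sound but incomplete. We determine exactly how far apart the two semantics can be, for pure programs on finite and infinite terms built from the list constructor and finitely many constants. Two sets of terms are the computed and the declarative answers of some goal if and only if the first is described by a recursively enumerable family of finite equations, the second is effectively analytic, and the first is included in the second. Every such pair is obtained, with a linear goal, from one fixed program consisting of one binary rule and one co-fact. The inductive semantics of this program is empty, and its coinductive semantics contains every atom. Moreover, deciding whether one binary rule and one co-fact generate any atom is $\Sigma^1_1$-complete. Repeated variables in the co-fact are essential: for one binary rule and linear co-facts, satisfiability of goals is $\Pi^0_3$-complete.

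## 1 Introduction

Logic programming with co-facts, due to Ancona, Dagnino and Zucca [1], refines coinductive logic programming [12] by means of the theory of coaxioms [2]. An atom is true when it has a possibly infinite proof in which every atom also has a finite proof, and only these finite proofs may use the co-facts. The motivating example is the maximum of an infinite list, where the co-fact `.max([N|_],N)` discards the upper bounds which do not occur in the list. The main theorem of [1] is the soundness of a resolution procedure for this semantics, and the paper ends by asking for restricted classes of programs on which it is also complete.

A very severe restriction is to allow just one co-fact and one *binary* rule, that is, a rule with a single atom in its body. Consider the following program.

```
p(A,B) :- p([X|A],[X,0|B]).
.p([1|V],V)
```

A finite proof applies the rule $T$ times and then the co-fact. Let $v_1,v_2,\dots$ be the elements of the first argument of its last atom. Then $v_1=1$, and $v_{2n}=v_n$ and $v_{2n+1}=0$ for $1\le n\le T$. Hence, up to index $2T+1$, the ones occur exactly at the powers of two.

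With `Z=[0|Z]`, the atom `p([1|Z],Z)` has a finite proof with $T=2^e-1$ for every $e$. These proofs begin by pushing longer and longer runs of zeros. So every atom of the infinite proof which always pushes zeros has a finite proof, and `p([1|Z],Z)` is true. Nevertheless, resolution succeeds on no atom at all. For a fixed atom, the possible lengths $T\geq 1$ lie at a fixed distance from the powers of two, whereas resolution needs a cycle, which would give an infinite arithmetic progression of lengths.

We show that programs of this shape already exhibit everything that can happen with co-facts. We consider pure programs whose function symbols are the list constructor and finitely many constants, and prove the following.

- Every effectively analytic set of terms is the projection on one argument of the semantics of one binary rule and one co-fact (Theorem 3.1). Whether such a semantics is non-empty is $\Sigma^1_1$-complete, even if the co-fact is `.max([N|_],N)` (Corollary 3.1).
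- Apart from the evident definability bounds, soundness is the only relation between the computed and the declarative answers of a goal. One fixed binary rule and one fixed co-fact realize every possible pair of answer sets (Theorem 3.2).
- With one binary rule and co-facts without repeated variables, satisfiability of goals drops to $\Pi^0_3$, and is complete for this class (Theorem 4.2).

It was known that no computable operational semantics is complete for all coinductive programs [3], and that resolution with co-facts captures exactly the regular proofs [6]. For standard logic programs, Devienne, Lebègue, Parrain, Routier and Würtz [7] proved that one binary rule and one fact are Turing complete. We borrow their way of imposing equations through lists traversed at different speeds. Their programs, however, need a single finite proof, so satisfiability remains recursively enumerable. Here infinitely many finite proofs must agree on a common infinite witness without interfering with each other, and the cyclic proofs must be controlled as well.

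Sect. 2 fixes the notions we use. Sect. 3 proves the universality results, and Sect. 4 deals with linear co-facts. Sect. 5 discusses related and further work. The proof of one lemma is in Appendix A.

## 2 Co-facts and binary rules

Terms are possibly infinite trees built from variables, the list constructor $[\cdot|\cdot]$, and constants $c_1=[\,],c_2,\dots,c_r$, with $r\ge1$. We use Prolog notation for lists, and $\_$ stands for a fresh variable. The *head* of $[s|t]$ is $s$, and its *tail* is $t$. The numeral $\bar\imath$ is the list of $i$ copies of $[\,]$. We write $\Omega$ for the only term such that $\Omega=[\Omega|\Omega]$; it is also the infinite list whose elements are all $\Omega$.

Programs, sets of co-facts and goals are finite and consist of finite atoms, and there are no built-in predicates. A term, atom or goal is *linear* if no variable occurs twice in it. A term or atom is *rational* if it has finitely many distinct subterms.

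**Declarative semantics** A *co-model* of a program $P$ is a set of ground atoms each of which is the head of a ground instance of a clause whose body lies in the set. Given co-facts $C$, let $\mathit{Ind}(P\cup C)$ be the set of ground atoms, possibly infinite, which have a finite proof when co-facts are used as facts. The semantics $\mathit{Gen}(P,C)$ is the largest co-model of $P$ included in $\mathit{Ind}(P\cup C)$ [1].

A goal $G$ is *satisfiable* if $G\theta\subseteq \mathit{Gen}(P,C)$ for some ground substitution $\theta$. For a distinguished variable $X$ of $G$, the terms $X\theta$ obtained in this way are the *declarative answers*.

**Operational semantics** A successful resolution of $G$, as defined in [1], is a finite derivation which returns a finite set of equations between finite terms. The values of $X$ in the ground solutions of these sets are the *computed answers*. By the soundness theorem of [1], they are declarative answers.

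We do not need the rules of resolution, thanks to the following result of Dagnino, Ancona and Zucca. Let $\mathit{Reg}(P,C)$ be the union of the *finite* co-models of $P$ included in $\mathit{Ind}(P\cup C)$.

**Theorem 2.1** ([6, Sect. 6]). *A ground substitution $\theta$ for the variables of $G$ extends to a solution of a set of equations returned by resolution if and only if $G\theta\subseteq\mathit{Reg}(P,C)$.*

**Binary rules** Let $P$ consist of one binary rule. A *chain* is a sequence of ground atoms $A_0,A_1,\dots$ such that each $A_h \mathrel{:\!-} A_{h+1}$ is an instance of the rule. Its length is the number of steps. A finite chain is *closing* if its last atom is an instance of a co-fact.

**Lemma 2.1.** *Let $P$ be one binary rule. An atom is in $\mathit{Gen}(P,C)$ if and only if it starts an infinite chain every member of which starts a closing chain. It is in $\mathit{Reg}(P,C)$ if and only if this infinite chain can be chosen eventually periodic.*

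*Proof.* The atoms of $\mathit{Ind}(P\cup C)$ are those which start a closing chain. A co-model is a set in which every atom has a successor. In a finite co-model, fixing one successor for each atom yields eventually periodic chains. ∎

The closing chains may leave the infinite one, as they do in the example of Sect. 1.

A *push rule* is a binary rule $u(X_1,\dots,X_m)\mathrel{:\!-}u(t_1,\dots,t_m)$ where the $X_i$ are distinct variables and each $t_i$ is obtained by putting zero or more elements in front of the list $X_i$. The least fixed point of a push rule is empty, and the greatest contains every ground atom with predicate $u$.

**Sets of terms** A set $R$ of ground terms is *enumerable* if there is a computable sequence of equations $s_d=s'_d$ between finite terms such that
$$R=\{X\theta\mid \theta \text{ ground},\ s_d\theta=s'_d\theta \text{ for some } d\}.$$
Finite sets of equations can be combined into one by the list constructor, and the empty set is obtained from an unsolvable equation.

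A set $D$ of ground terms is *analytic* if it is $\Sigma^1_1$; we always mean the effective notion. Let $t{\restriction} n$ be $t$ with its subterms at depth $n$ replaced by distinct variables. By Kleene's normal form [11], $D$ is analytic exactly when, for some decidable relation $\Theta$,
$$t\in D\iff \exists\alpha\in\mathbb N^{\mathbb N}\ \forall n\ \ \Theta(t{\restriction} n,\alpha_0,\dots,\alpha_{n-1}).$$

**Lemma 2.2.** *For analytic $D$ there is a computable sequence of finite terms $\kappa_d$ such that $t\in D$ if and only if, for some ground $w$, the term $[t|w]$ is an instance of $\kappa_d$ for infinitely many $d$.*

*Proof.* List without repetitions, up to renaming, the tuples $(s,a_0,\dots,a_{n-1})$ where $s$ has the form $t{\restriction} n$ and $a_i\in\mathbb N$. For the $d$-th tuple, set $\kappa_d=[s,\bar a_0,\dots,\bar a_{n-1}|\_]$ if $\Theta(s{\restriction} i,a_0,\dots,a_{i-1})$ holds for all $i\le n$, and $\kappa_d=[\,]$ otherwise.

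For each $n$, a given $[t|w]$ matches at most one tuple. Hence it matches infinitely many exactly when $w$ is the list of numerals of a witness $\alpha$ for $t\in D$. ∎

## 3 Universality

We write $g(t)$ for $[c_1,\dots,c_r|t]$. This term is different from $\Omega$ and from every constant.

**Theorem 3.1** (Analytic sets). *For every analytic set $D$ there are a push rule $P$ and a co-fact $C$ such that $\mathit{Reg}(P,C)=\emptyset$ and, for each ground term $t$, the following are equivalent:*

1. *$t\in D$;*
2. *$u(t,[g(t)|\Omega],\Omega,\dots,\Omega)\in\mathit{Gen}(P,C)$;*
3. *some atom of $\mathit{Gen}(P,C)$ has first argument $t$.*

**Theorem 3.2** (Pairs of answer sets). *There are a push rule $P^*$ and a co-fact $C^*$ such that, for all sets $R,D$ of ground terms, the following are equivalent:*

1. *in some program with co-facts, some goal has computed answers $R$ and declarative answers $D$;*
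2. *$R$ is enumerable, $D$ is analytic, and $R\subseteq D$;*
3. *in $\langle P^*,C^*\rangle$, some linear atomic goal has computed answers $R$ and declarative answers $D$.*

**Corollary 3.1.** *The following problems are $\Sigma^1_1$-complete:*

1. *membership of a rational ground atom in $\mathit{Gen}(P,C)$, for a certain fixed push rule $P$ and co-fact $C$;*
2. *given one binary rule $P$, whether $\mathit{Gen}(P,C)\neq\emptyset$, where $C$ is the co-fact* `.max([N|_],N)`.

Both theorems come from one construction. We describe it first, then derive the results from four lemmas, and finally state and prove these lemmas.

**Stream systems** A *stream system* consists of finitely many *names* and finitely many equations. Each side of an equation is built by the list constructor from *entries* $F_{an-b}$, where $F$ is a name, $0\le b<a$ are integers, and $n$ is a formal index. Let $\hat a$ be the largest coefficient $a$ in the system.

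A *$T$-solution* assigns to each name $F$ a ground term of the form $[F_1,\dots,F_{\hat aT}|s]$, in such a way that the equations hold for $n=1,\dots,T$. A *solution* assigns infinite lists and satisfies the equations for all $n\ge1$. It is *periodic* if, for some $\ell\ge1$, we have $F_{j+\ell}=F_j$ for all $F$ and all $j\geq 1$. Since equations contain no constants, assigning $\Omega$ to every name is always a solution.

A *slot* is a pair $(F,a)$ with $1\le a\le\hat a$. The *state* $\mathit{st}_j$ of a solution, or of a $T$-solution with $0\le j\le T$, is the family which has in slot $(F,a)$ the value of $F$ without its first $aj$ elements.

**From a system to a program** Combine the equations into a single equation $\sigma=\tau$ by the list constructor. Let $\hat\sigma,\hat\tau$ be obtained by replacing each entry $F_{an-b}$ with a variable $Y_{F,a,a-b}$. The push rule $P$ of the system is
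$$u\big(X,(A_{F,a}),K,M\big)\mathrel{:\!-} u\big(X,([Y_{F,a,1},\dots,Y_{F,a,a}|A_{F,a}]),[\hat\sigma|K],[\hat\tau|M]\big),$$
where each inner parenthesis stands for one argument per slot. We use it with one of two co-facts.

- $C_0$ is $u(X,(F),K,K)$, where all the slots $(F,a)$ with the same name hold the same variable $F$.
- If $V$ is a name, $C_1$ is obtained from $C_0$ by replacing the variable $V$ with $[g(X)|V']$.

The slot $(V,1)$ is listed first. Note that $\mathit{Gen}(P,C_1)\subseteq\mathit{Gen}(P,C_0)$.

**The encoding** A *pattern* is a finite term without constants, so $\Omega$ is an instance of every pattern. Let $\nu_e$ be the pattern $[Y,\dots,Y|Y]$ with $e+2$ elements before the bar. The following lemma, proved in Appendix A, says that a stream system can produce any computable sequence of patterns.

**Lemma 3.1.** *From a computable sequence of patterns $(\pi_d)_{d\ge0}$ one can compute a stream system, a name $S$ of it, and a prime $p$ with the following properties. There are numbers $e_0<e_1<\cdots$ such that, setting $\varphi_{e_d}=\pi_d$, and $\varphi_e=\nu_e$ for all other $e\ge0$:*

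1. *In a $T$-solution, each $S_j$ with $j\le T$ is an instance of $\varphi_e$, where $e$ is the exponent of $p$ in $j$.*
2. *Given a ground instance $t_e$ of $\varphi_e$ for each $e$, there is a solution where $S_{p^e}=t_e$ and all other entries of $S$ are $\Omega$. If $t_e=\Omega$ for all $e>e^*$, then in this solution all entries of all names with index greater than $p^{e^*}$ are $\Omega$.*
3. *Given a ground instance $t$ of some $\pi_d$, there is a periodic solution where $t$ is an entry of $S$, and every entry of $S$ is $t$ or $\Omega$.*

Fix an analytic set $D$, with terms $\kappa_d$ as in Lemma 2.2 not containing the variables $X,Y$. Fix also an enumerable set $R$, with equations $s_d=s'_d$. For a finite term $s$, let $s^\circ$ be the pattern obtained by replacing each constant $c_i$ with a reserved variable $Z_i$. A substitution which maps $g(X)^\circ$ to $g(t)$ maps $X$ to $t$ and restores all the constants. Set
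$$\pi_d=[\,g(X)^\circ,\underbrace{[X|Y],\dots,[X|Y]}_{d+1},\kappa_d^\circ\,|\,\_\,],\qquad \pi'_d=[\,[s_d^\circ|{s'_d}^{\circ}]\,|\,g(X)^\circ\,].$$

Apply Lemma 3.1 to $(\pi_d)$, obtaining $S$, $p$ and $(\varphi_e)$. Apply it also to $(\pi'_d)$, obtaining a system on disjoint names with distinguished name $S'$. The *encoding system* is the union of these two systems and the following equations, whose other names are new. The *marker equations* are
$$\begin{gathered}
O_n=[O_n|O_n],\qquad W_{2n}=O_n,\qquad W_{2n-1}=W_n,\\
V_{pn}=V_n,\qquad V_{pn-(p-1)}=W_n,\qquad V_{pn-b}=O_n\quad(0<b<p-1).
\end{gathered}$$
The *link equations* are
$$\begin{gathered}
S_n=[V_n|U_n],\qquad S'_n=[[U'_n|U'_n]|H_n],\\
L_{pn}=[H_n|O_n],\qquad L_{pn-1}=S_n,\qquad L_{pn-b}=O_n\quad(2\le b<p).
\end{gathered}$$
Let $P,C_0,C_1$ be the rule and the co-facts of the encoding system.

The stream $V$ plays the role of the list in Sect. 1. The stream $L$ exposes instances of the patterns, so that different closing chains can be forced to agree on one of them.

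*Proof of Theorem 3.1.* Take $R=\emptyset$ and $C=C_1$. The implication from 1 to 2 is given by Lemma 3.5(1), and the one from 2 to 3 is immediate.

Assume that $u(t,\beta,k,k')\in\mathit{Gen}(P,C_1)$, where $\beta$ is the family of its slots. By Lemma 3.2(1) there is $\beta'$ such that, for infinitely many $T\geq1$, some $T$-solution has $V_1=g(t)$, $\mathit{st}_T=\beta$ and $\mathit{st}_{T-1}=\beta'$. For each such $T$, define $e$ by $p^e\le T<p^{e+1}$.

By Lemma 3.4(1), the first element different from $\Omega$ in slot $(V,1)$ of $\beta$ is at position $o=p^{e+1}-T$. So $o$ does not depend on $T$, and all these $T$ have the form $p^{e+1}-o$. They contain no infinite arithmetic progression, hence the atom is not in $\mathit{Reg}(P,C_1)$, again by Lemma 3.2(1). This proves $\mathit{Reg}(P,C_1)=\emptyset$.

Moreover, $L_{p^{e+1}-1}$ is the $o$-th element of slot $(L,1)$ of $\beta'$, so it is the same term $N$ for all these $T$. By Lemma 3.4(2), $N$ has head $g(t)$ and is an instance of $\varphi_e$ for infinitely many $e$. Lemma 3.3 gives $t\in D$. ∎

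*Proof of Theorem 3.2.* Clearly 3 implies 1. Assume 1. Then $R$ is enumerable, since resolution derivations can be listed, and $R\subseteq D$ by soundness. Membership in $D$ asserts the existence of a ground substitution, a proof tree for each atom of the goal, and a finite proof tree for each of their nodes. These data can be coded by one function on $\mathbb N$, and their correctness is an arithmetical condition. So $D$ is analytic, and 2 holds.

Assume 2. We first realize $R$ and $D$ in $\langle P,C_0\rangle$. Let $G$ be the linear goal with $[[g(X)|\_]|\_]$ in slot $(L,1)$ and $\_$ in every other argument. By Lemma 3.5 and Theorem 2.1, every $t\in D$ is a declarative answer, and every $t\in R$ is a computed answer.

Conversely, take an instance of $G$ in $\mathit{Gen}(P,C_0)$ where $X$ has value $t\notin R$. Let $N$ be the first element of its slot $(L,1)$; it has head $g(t)$. By Lemma 3.2(1), for infinitely many $T\geq 1$ some $T$-solution has $L_{T+1}=N$. By Lemma 3.4(3), each such $T$ has the form $p^{e+1}-2$, with $N$ an instance of $\varphi_e$. Hence $t\in D$ by Lemma 3.3. These $T$ contain no infinite arithmetic progression, so the instance is not in $\mathit{Reg}(P,C_0)$. Since $R\subseteq D$, the two answer sets are exactly $R$ and $D$.

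To obtain a fixed program, take an effective listing $(R_i,D_i)$ of all pairs of an enumerable and an analytic set, using a universal $\Sigma^1_1$ set [11]. Apply the above to
$$R^*=\{[\bar\imath|t]\mid i\in\mathbb N,\ t\in R_i\},\qquad D^*=\{[\bar\imath|t]\mid i\in\mathbb N,\ t\in R_i\cup D_i\},$$
and call the resulting program $\langle P^*,C^*\rangle$. If $(R,D)=(R_i,D_i)$, the required goal is $G$ with $X$ replaced by $[\bar\imath|X]$. ∎

*Proof of Corollary 3.1.* Both problems are in $\Sigma^1_1$, by the description of proofs just given. For hardness, apply Theorem 3.1 to a $\Sigma^1_1$-complete set $D$ of numerals. The atom in condition 2 of that theorem is rational when $t$ is a numeral, which proves 1.

For 2, replace $X$ by $\bar\imath$ in $C_1$. The first argument is constant along chains, so the resulting program generates an atom exactly when $\bar\imath\in D$. Write its rule as $u(X_1,\dots,X_m)\mathrel{:\!-}u(t_1,\dots,t_m)$ and its co-fact, renamed apart, as $u(s_1,\dots,s_m)$. Consider the rule
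$$\mathtt{max}([\_,X_1,\dots,X_m],\_)\mathrel{:\!-}\mathtt{max}([[s_1,\dots,s_m],t_1,\dots,t_m],[t_1,\dots,t_m]).$$
The map $\mathtt{max}([y,x_1,\dots,x_m],z)\mapsto u(x_1,\dots,x_m)$ sends its chains of positive length to chains of the old rule. Every old chain lifts, starting from any preimage of its first atom. An old chain of positive length has a lift ending in an instance of `max([N|_],N)` exactly when it is closing.

In Lemma 2.1 the closing chains can be required to have positive length, by first following one step of the infinite chain. Hence one program generates an atom if and only if the other does. ∎

We now turn to the four lemmas. The first relates closing chains to $T$-solutions.

**Lemma 3.2.** *Let $i\in\{0,1\}$ and let $x$ be a ground term. For $i=1$, consider below only $T$-solutions with $V_1=g(x)$.*

1. *If $u(x,\beta,k,k')\in\mathit{Gen}(P,C_i)$, then there is $\beta'$ such that, for infinitely many $T\ge1$, some $T$-solution has $\mathit{st}_T=\beta$ and $\mathit{st}_{T-1}=\beta'$. If the atom is in $\mathit{Reg}(P,C_i)$, then $\beta'$ can be chosen so that these $T$ include an infinite arithmetic progression.*
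2. *Suppose that a $T$-solution is given for infinitely many $T$, and that, for each $h\ge0$, the state $\mathit{st}_{T-h}$ has the same value $\beta_h$ for all sufficiently large such $T$. Then $u(x,\beta_h,k_h,k_h)\in\mathit{Gen}(P,C_i)$ for suitable terms $k_h$, with $k_0=\Omega$.*
3. *For every state $\mathit{st}_j$ of a periodic solution, $u(x,\mathit{st}_j,k,k)\in\mathit{Reg}(P,C_0)$ for some $k$.*

*Proof.* Write $\sigma(n),\tau(n)$ for the values of $\sigma,\tau$ at index $n$.

Let $A_0,\dots,A_T$ be a chain ending in an instance of $C_0$, and give each name the value of its variable in that instance. The $n$-th step from the end pushes $F_{a(n-1)+1},\dots,F_{an}$ on slot $(F,a)$. Thus it maps $Y_{F,a,a-b}$ to $F_{an-b}$, and pushes $\sigma(n)$ and $\tau(n)$ on the last two arguments. These arguments are equal in $A_T$. So we have a $T$-solution, and the slots of $A_h$ form its state $\mathit{st}_{T-h}$.

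Conversely, a $T$-solution gives the chain
$$A_h=u(x,\mathit{st}_{T-h},k_h,k_h),\qquad k_0=\Omega,\quad k_{h+1}=[\sigma(T-h)|k_h],\tag{$*$}$$
which ends in an instance of $C_0$. In both directions, for $T\ge1$, the last atom is an instance of $C_1$ exactly when $V_1=g(x)$.

For 1, take the infinite chain of Lemma 2.1, and let $\beta'$ be the slots of its second atom. Following this chain for $h\ge1$ steps and then a closing chain gives arbitrarily long closing chains with the same first two atoms. If the infinite chain is eventually periodic, its cycle can be traversed any number of times before leaving it, which gives the progression.

For 2, note that $\sigma(T-h)$ is determined by $\mathit{st}_{T-h-1}$. Hence, for each $h$, the atom $A_h$ in $(*)$ is the same for all sufficiently large $T$ in the given set. These limit atoms form an infinite chain, and each of them starts a closing chain.

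For 3, let $\ell$ be a period. Set $k_j=[\sigma(j+1),\sigma(j+2),\dots]$ and $B_j=u(x,\mathit{st}_j,k_j,k_j)$. Then $B_{j+1}\mathrel{:\!-}B_j$ is an instance of $P$, $B_{j+\ell}=B_j$, and $B_0$ is an instance of $C_0$. So the $B_j$ form a finite co-model included in $\mathit{Ind}(P\cup C_0)$. ∎

The next lemma turns membership in $D$ into the existence of a common instance.

**Lemma 3.3.** *For every ground $t$, each $\varphi_e$ has a ground instance with head $g(t)$. Moreover, $t\in D$ if and only if some ground term $N$ with head $g(t)$ is an instance of $\varphi_e$ for infinitely many $e$.*

*Proof.* The first claim follows from the shape of $\pi_d$ and $\nu_e$.

If $t\in D$, take $w$ from Lemma 2.2 and set $N=[g(t),[t|w],[t|w],\dots]$. This is an instance of $\pi_d$ whenever $[t|w]$ is an instance of $\kappa_d$.

Conversely, an instance of $\nu_e$ with head $g(t)$ begins with $e+2$ copies of $g(t)$ followed by $c_1$. So $N$ is an instance of at most one $\nu_e$, and hence of $\pi_d$ for infinitely many $d$. Its second element has the form $[t|w]$. Take two such indices $d<d'$. The element of $N$ at position $d+3$ is an instance of $\kappa_d$ because of $\pi_d$, and it equals $[t|w]$ because of $\pi_{d'}$. By Lemma 2.2, $t\in D$. ∎

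**Lemma 3.4.** *In a $T$-solution of the encoding system, with $T\ge1$:*

1. *for $j\le pT$, the entry $V_j$ equals $V_1$ if $j$ is a power of $p$, and $\Omega$ otherwise;*
2. *if $p^e\le T$, then $L_{p^{e+1}-1}$ is an instance of $\varphi_e$ with head $V_1$;*
3. *if $j\le pT$, $L_j$ has head $g(t)$, and $t\notin R$, then $j=p^{e+1}-1$ for some $e$, and $L_j$ is an instance of $\varphi_e$.*

*Proof.* We have $O_n=\Omega$ for $n\le T$. By induction, $W_n=\Omega$ for $2\le n\le T$. Hence $V_j=\Omega$ when $1<j\le pT$ and $p\nmid j$, and $V_{pn}=V_n$ gives 1. Point 2 follows from $L_{pn-1}=S_n=[V_n|U_n]$ at $n=p^e$, together with 1 and Lemma 3.1(1).

For 3, write $j=pn-b$ with $1\le n\le T$ and $0\le b<p$.

- If $b\ge2$, then $L_j=\Omega$, which does not have head $g(t)$.
- If $b=0$, then $S'_n=[[s|s]|g(t)]$ for some $s$. The first two elements of this list, $[s|s]$ and $c_1$, differ, so it is not an instance of any $\nu_e$. By Lemma 3.1(1) it is an instance of some $\pi'_d$. The matching substitution restores the constants, maps $X$ to $t$, and solves $s_d=s'_d$. This contradicts $t\notin R$.
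- If $b=1$, then $V_n=g(t)\neq\Omega$. So $n$ is a power of $p$, and 2 applies. ∎

The last lemma constructs the required proofs. In its first part, all the work of producing patterns is done near the end of a closing chain, so that long closing chains can share their beginning.

**Lemma 3.5.**

1. *If $t\in D$, then $\mathit{Gen}(P,C_1)$ contains $u(t,[g(t)|\Omega],\Omega,\dots,\Omega)$, and also an atom whose slot $(L,1)$ is an instance of $[[g(t)|\_]|\_]$.*
2. *If $t\in R$, then $\mathit{Reg}(P,C_0)$ contains an atom whose slot $(L,1)$ is an instance of $[[g(t)|\_]|\_]$.*

*Proof.* For 1, take $N$ from Lemma 3.3. For each of the infinitely many $e$ such that $N$ is an instance of $\varphi_e$, we build a $T$-solution with $T=p^{e+1}-1$, assigning infinite lists to all names.

Apply Lemma 3.1(2) with $t_e=N$, with an instance of $\varphi_{e'}$ having head $g(t)$ for each $e'<e$, and with $\Omega$ for $e'>e$. Set
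$$W_1=V_1=V_p=\dots=V_{p^{e+1}}=g(t),\qquad L_{pn-1}=S_n,$$
and let $U_n$ be the tail of $S_n$. All remaining entries, including those of the system of $S'$, are $\Omega$. The powers of $p$ up to $T$ are $1,p,\dots,p^e$, so the marker and link equations hold for $n\le T$.

The only entries with index greater than $p^e=(T+1)/p$ which can differ from $\Omega$ are $L_T=N$ and $V_{T+1}=g(t)$. Fix $h$. For large $T$ we have $T-h\ge p^e$ and $2(T-h)\ge T+1$. Then $\mathit{st}_{T-h}$ is as follows:

- slot $(V,1)$ consists of $h$ copies of $\Omega$ followed by $[g(t)|\Omega]$;
- if $h\ge1$, slot $(L,1)$ consists of $h-1$ copies of $\Omega$ followed by $[N|\Omega]$;
- every other slot is $\Omega$.

This does not depend on $T$. Lemma 3.2(2), at $h=0$ and $h=1$, gives the two atoms.

For 2, some $\pi'_d$ has a ground instance $t'=[[s|s]|g(t)]$. Lemma 3.1(3) gives a periodic solution of the system of $S'$ where $t'$ occurs in $S'$ and every entry of $S'$ is $t'$ or $\Omega$. Both terms have the form $[[y|y]|z]$, so they determine $U'_n$ and $H_n$. Set $L_{pn}=[H_n|\Omega]$, and let all remaining entries be $\Omega$. This is a periodic solution of the encoding system in which some $L_j$ has head $g(t)$. Apply Lemma 3.2(3) to $\mathit{st}_{j-1}$. ∎

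## 4 Linear co-facts

The co-fact of Corollary 3.1(2) has a single repeated variable. With two binary rules, repetitions in co-facts are unnecessary. Indeed, a co-fact $A$ can be replaced by the rule $A\mathrel{:\!-}\mathtt{stop}$ and the co-fact $\mathtt{stop}$, for a new predicate $\mathtt{stop}$. No co-model contains $\mathtt{stop}$, so the semantics is unchanged.

With one binary rule, instead, linear co-facts satisfy a compactness property.

**Theorem 4.1.** *Let $P$ be one binary rule and $C$ a finite set of linear co-facts. A goal $G$ is satisfiable if and only if, for every $n$, the following holds:*

$(\dagger_n)$ *$G$ has a ground instance each atom of which starts an infinite chain $A_0,A_1,\dots$ such that $A_n$ starts a closing chain.*

The instance and the chains in $(\dagger_n)$ may depend on $n$.

*Proof.* Necessity follows from Lemma 2.1. For sufficiency, we show that a random choice of chains works with positive probability.

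Let $G=G_1,\dots,G_m$. We may assume that the rule and the goal use one predicate symbol, since otherwise the infinite chains do not exist, and we discard co-facts for other predicates. Using variable-disjoint copies of the rule, write a computable set $E$ of equations between finite terms which describes:

- an infinite *main chain* from each $G_i$;
- for all $i,n,k$, a separate *side chain* of length $k$ from member $n$ of the $i$-th main chain.

Let $B_{i,n,k}$ be the finite atom which denotes the end of this side chain. A side chain can always copy the main chain. Hence $(\dagger_n)$ says that, for some $k_1,\dots,k_m$, some solution of $E$ makes every $B_{i,n,k_i}$ an instance of a co-fact. In particular, $E$ is solvable.

The set $E$ has a most general solution $\mu$, which may use infinite terms. To construct it, take the least equivalence on finite terms which contains $E$ and is such that $[s|t]\sim[s'|t']$ implies $s\sim s'$ and $t\sim t'$. Every solution is constant on classes, so no class contains two non-variable terms with different root symbols. Unfold the classes into trees, using one new variable for each class which contains only variables. The ground solutions of $E$ are exactly the ground instances of the resulting substitution $\mu$.

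Now give each new variable a random value. For each such variable, label every position in $\{0,1\}^*$ by one of the $r+1$ function symbols, all choices being uniform and independent, and delete what lies below a constant. This defines a random solution of $E$. Let $\mathcal E_n$ be the event that, for every $i$, some $B_{i,n,k}$ becomes an instance of a co-fact. Let $q$ bound the number of occurrences of function symbols in a co-fact.

By $(\dagger_n)$, some labelling belongs to $\mathcal E_n$; fix the corresponding $k_i$ and co-facts. Since a co-fact is linear, being an instance of it only prescribes the symbols at a prefix-closed set of at most $q$ positions in the arguments. In $B_{i,n,k_i}\mu$, each of these positions either carries a fixed symbol or reads one random label. So every labelling which agrees with the chosen one on these at most $mq$ labels belongs to $\mathcal E_n$. Therefore
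$$\Pr(\mathcal E_n)\ge\delta=(r+1)^{-mq}\qquad\text{for every } n.$$

The events $\bigcup_{n\ge n_0}\mathcal E_n$ decrease with $n_0$ and have probability at least $\delta$, so their intersection is non-empty. In a solution from this intersection, infinitely many members of each main chain start a closing chain. Then all its members do, and Lemma 2.1 applies. ∎

**Theorem 4.2.** *Given one binary rule, a finite set of linear co-facts and a goal, deciding whether the goal is satisfiable is $\Pi^0_3$-complete. Hardness holds for one co-fact and an atomic, not necessarily linear, goal.*

*Proof.* Condition $(\dagger_n)$ asks for numbers $k_i$ and co-facts such that $E$ remains solvable after equating each $B_{i,n,k_i}$ with a fresh copy of its co-fact. The space of ground terms is compact, and equations define closed sets. So a set of equations is solvable exactly when its finite subsets are, and the latter is decided by unification without occurs check. Thus $(\dagger_n)$ is $\Sigma^0_2$, uniformly in $n$ and in the input, and Theorem 4.1 gives the upper bound.

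For hardness, we reduce the $\Pi^0_3$-complete problem of whether a recursively enumerable set $I$ of positive integers has infinite complement [11]. Let
$$\pi_d=[[z_1,\dots,z_d|\_]|\_],$$
where $z_i$ is $[\_|\_]$ if $i$ enters $I$ within $d$ steps, and $\_$ otherwise. Take the system of Lemma 3.1, and add the marker equations and $S_n=[V_n|U_n]$.

In a solution, $V_1$ is the head of every $S_{p^e}$. So it is an infinite list whose $i$-th element is not a constant when $i\in I$. Conversely, any such list $x$ is the value of $V_1$ in a solution. To see this, apply Lemma 3.1(2) to instances with head $x$. Set $W_1$ and all the $V_{p^e}$ to $x$, let $U_n$ be the tail of $S_n$, and let the other new entries be $\Omega$.

Now reverse the rule of this system, and let it also consume its first argument:
$$u\big([\_|X],([Y_{F,a,1},\dots,Y_{F,a,a}|A_{F,a}]),[\hat\sigma|K],[\hat\tau|M]\big)\mathrel{:\!-}u\big(X,(A_{F,a}),K,M\big).$$
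The goal is the atom $C_0$ with $V$ replaced by $[X|V']$, and the co-fact is $u([[\,]|\_],\_,\dots,\_)$.

Each ground atom has at most one successor. An instance of the goal starts an infinite chain exactly when its streams form a solution, $K$ is $[\sigma(1),\sigma(2),\dots]$, and the value of $X$, which is $V_1$, is an infinite list. The instance is then in $\mathit{Gen}$ exactly when this list contains $[\,]$ infinitely often. Such a list can be chosen if and only if $I$ has infinite complement. ∎

## 5 Conclusion

For pure programs on lists, we have characterized the possible pairs of computed and declarative answer sets, and realized all of them with one push rule and one co-fact. The soundness theorem of [1] therefore states the only general relation between the two sets, beyond their definability bounds.

The results also limit the search for complete classes proposed in [1]. For the program of Corollary 3.1(1), no proof system with a recursively enumerable, or even $\Pi^1_1$, set of theorems is sound and complete on rational ground atoms. Both extreme fixed points of this program are trivial, so the difficulty is due to the co-fact.

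The closest earlier work concerns standard programs with one binary rule and one fact. Satisfiability for them is undecidable, as shown by Hanschke and Würtz [8] and by Devienne, Lebègue and Routier, and they are computationally universal; see [7]. Equating linearly indexed variables by means of lists comes from that work, and coding counters by prime exponents goes back to Minsky [10] and Conway [5].

For programs with many clauses, Blair [4] showed that greatest fixed points over finite terms reach $\Sigma^1_1$. Since finiteness of terms is inductively definable, $\Sigma^1_1$-hardness for unrestricted programs with co-facts is to be expected, and we do not claim it as new. The passage from recurrence conditions to $\Sigma^1_1$-hardness is also familiar, notably from Harel [9]. Our contribution is to reach this level with one rule and one co-fact, without any help from the goal, to control the operational semantics exactly by means of linear goals, and to locate the boundary at linear co-facts.

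Two questions remain open here. The hard ground atoms of Corollary 3.1 are rational but infinite, and we do not know the complexity of membership for finite atoms. Our push rules also rely on variables which occur only in the body, and we do not know whether non-emptiness remains $\Sigma^1_1$-hard for one binary rule without such variables.

## A Proofs

*Proof of Lemma 3.1.* We build a counter machine which prints the patterns without changing the sum of its counters, and then translate it into equations.

**Token machines** A *token machine* has finitely many states and counters $1,\dots,k$. Each state carries one of the following instructions.

- $\mathrm{move}(i,i',q',q'')$: if counter $i$ is positive, transfer one token from $i$ to $i'$ and go to $q'$; otherwise go to $q''$. We allow $i=i'$.
- $\mathrm{fork}(q',q'')$: continue in both $q'$ and $q''$, with the same counters.
- $\mathrm{halt}$.

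The sum of the counters, called the *total*, is invariant. The *output* of a configuration is the possibly infinite term read from its computation tree. A fork gives a list constructor, a halting configuration gives a variable named by that configuration, and an infinite run without forks gives $\Omega$.

We construct a token machine with a state $q_0$ such that:

(a) the computation from $(q_0,0,\dots,0,e)$ is finite, and its output is $\varphi_e$ up to renaming;

(b) from any other configuration with state $q_0$, the machine reaches, without forking or changing the counters, a state $q$ with instruction $\mathrm{fork}(q,q)$.

Property (b) is obtained by first testing counters $1,\dots,k-1$.

For (a), number the variables as $Y_0,Y_1,\dots$. Counter machines compute all computable functions [10]. Hence there is an ordinary counter machine $\mathcal M$, extended with forks, which outputs $\pi_d$ from $(d,0,\dots,0)$. It keeps $d$ and a position of $\pi_d$, and forks at each list constructor. At a variable $Y_j$ it halts, in a unique halting state, with counters $(j,0,\dots,0)$.

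Let $b(d)$ be the largest sum of the counters in this finite computation. The function $b$ is computable. Let $\mathcal M'$ be an ordinary counter machine which, from $(d,0,\dots,0)$, computes $b(d)$ in a counter and then returns to $(d,0,\dots,0)$.

The token machine has the working counters of $\mathcal M$ and $\mathcal M'$, a *reserve*, and a *supply*, which is counter $k$. A decrement moves a token to the reserve. An increment takes a token from the reserve or, if that is empty, from the supply. If both are empty, the machine enters a default routine. It works in rounds $d=0,1,\dots$, each starting with working counters $(d,0,\dots,0)$:

1. run $\mathcal M'$;
2. if the supply is empty, run $\mathcal M$;
3. otherwise, move one token from the supply to the first working counter and start the next round.

With an unlimited supply, let $e_d$ be the number of tokens which have left the supply when $\mathcal M'$ ends in round $d$. Then $e_d<e_{d+1}$ and $e_d\ge b(d)$.

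If the initial supply is $e=e_d$, the machine runs $\mathcal M$ in round $d$, and never lacks a token. The leaf for $Y_j$ has working counters $(j,0,\dots,0)$, reserve $e-j$ and empty supply. So the output is $\pi_d$ up to renaming.

For any other $e$, an increment fails during $\mathcal M'$ in the first round with $e_d>e$, before any fork. The default routine then collects all $e$ tokens in the reserve and forks twice. It next moves the tokens to the supply one at a time, forking after each move. The routine always continues in the right branch. Every left branch, and the last right branch, moves the remaining tokens to the supply and halts in a common state. The output is $\nu_e$. This proves (a).

**The equations** Choose primes $p_1<\dots<p_k=p$. There is a name $S^q$ for each state, and $S=S^{q_0}$. A state $q$ with instruction $\mathrm{move}(i,i',q',q'')$ contributes
$$S^q_{p_in}=S^{q'}_{p_{i'}n},\qquad S^q_{p_in-b}=S^{q''}_{p_in-b}\quad(0<b<p_i).$$
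A state $q$ with instruction $\mathrm{fork}(q',q'')$ contributes $S^q_n=[S^{q'}_n|S^{q''}_n]$.

Every index factors uniquely as $j=m\,p_1^{a_1}\cdots p_k^{a_k}$, with a *cofactor* $m$ divisible by none of the $p_i$. For each $m$, regard $S^q_j$ as the value of the configuration $(q,a_1,\dots,a_k)$. The equations say exactly that moves preserve values and that the value at a fork is the pair of the values of its successors. The condition for a configuration of index $j$ is an equation with $n\le j$.

**Point 1** Let $j\le T$. If $j$ is divisible by some $p_i$ with $i<k$, then $S_j=\Omega$ by (b), and this is an instance of every pattern. Otherwise $j=mp^e$. All configurations in the computation have total $e$. Since $p$ is the largest of the primes, their indices are at most $j$, so their equations hold. By (a) and induction on the finite computation tree, $S_j$ is an instance of $\varphi_e$.

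**Point 2** Any choice of ground values for the halting configurations, made separately for each cofactor, extends to a solution by substituting these values in the outputs. Configurations with different totals reach disjoint sets of halting configurations.

For cofactor $1$ and each total $e$ with $t_e\ne\Omega$, choose values which turn $\varphi_e$ into $t_e$. Choose $\Omega$ in all other cases. Outputs contain no constants, so in those other cases every configuration has value $\Omega$. Together with (a) and (b), this gives the required entries of $S$. An entry of any name can differ from $\Omega$ only if it has cofactor $1$ and a total $e$ with $t_e\neq\Omega$, and then its index is at most $p^e$.

**Point 3** For total $e_d$, choose values which turn $\pi_d$ into $t$, the same for every cofactor. For all other totals choose $\Omega$. Then $S_j=t$ when $j=mp^{e_d}$ for a cofactor $m$, and $S_j=\Omega$ otherwise.

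Every entry depends only on its name and on the exponents $a_1,\dots,a_k$, and it is $\Omega$ if one of these exceeds $e_d$. So it is determined by its name and its index modulo $(p_1\cdots p_k)^{e_d+1}$, and the solution is periodic. ∎
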